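# How Many Shots Undo Memorization under Task Augmentation?

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner that memorizes its training tasks stops learning from its support set. Yao et al. (2021) proposed two remedies: MetaMix, which interpolates support and query samples, and Channel Shuffle, which exchanges channels between classes. We ask how many support samples a learner trained with each needs before it overrides what it has memorized.

For MetaMix on linear regression tasks in dimension $d$, we determine the limiting predictor for every polynomial degree $k$ of the base model and every non-integer growth exponent of the number of shots $K$. The fraction of a new task that is learned is a staircase in $\log_d K$. Its steps decay as $k^{-4}$ and alternate in sign for large $k$, so more shots can push the learner *away* from the new task. With unrestricted capacity and polynomially many log-concave tasks that share a labeling rule, support labels have vanishing influence up to $K=d^{(1/2-o(1))d}$, and this exponent is sharp. In contrast, on a Gaussian classification task covered by this lower bound, Channel Shuffle overrides memorized labels at an exact threshold linear in $d$.

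## 1. Introduction

Meta-learning trains a procedure that turns a small labeled support set into a predictor (Finn et al., 2017). When one function solves all the training tasks, the procedure can store that function and disregard the support labels. This failure is called memorization overfitting (Yin et al., 2020).

Task augmentation tries to make the support set necessary (Rajendran et al., 2020). MetaMix does so by placing part of a support sample inside every training query (Yao et al., 2021). A successful learner must then consult the support set during meta-training. At meta-test time, however, the query is clean and contains no support sample. Does the dependence on the support set survive?

Existing theory does not decide this. Its mutual-information criterion is evaluated on mixed queries, and its generalization bounds concern linear heads. A more expressive learner has another way to fit a mixed query: it can recognize which support sample was mixed in and look up that sample's label. We quantify the competition between this look-up and adaptation to the task.

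Our contributions are as follows.

1. We find the exact high-dimensional adaptation of the optimal MetaMix learner of each polynomial degree. It can be negative.
2. For unrestricted learners we prove a superexponential lower bound on the number of shots, valid for arbitrary log-concave inputs, and we match its exponent.
3. We show that Channel Shuffle needs only linearly many shots on a task where this lower bound applies. This separates two methods that earlier analysis describes by similar quadratic regularizers.

## 2. Preliminaries

There are $n$ meta-training tasks, each a distribution on $\mathbb R^d\times\mathbb R$ with square-integrable labels. An episode picks a task uniformly. It then draws a support set $S=\{(x_j,y_j)\}_{j=1}^K$ and a query $(x',y')$, all i.i.d. from that task. We write $X$ for the matrix of support inputs.

Fix $\alpha,\beta>0$. MetaMix independently draws $J$ uniformly from $[K]$ and $\lambda\sim\nu=\mathrm{Beta}(\alpha,\beta)$, and forms

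$$Z=\lambda x_J+(1-\lambda)x',\qquad Y=\lambda y_J+(1-\lambda)y'.$$

A learner is a measurable map $F(S,z)$, and its objective is $\mathbb E(F(S,Z)-Y)^2$. Let $F_k$ be the minimizer among learners for which $F(S,\cdot)$ is a polynomial of degree at most $k$. Let $F_\infty$ be the unrestricted minimizer.

The dependence on $S$ is unrestricted in both cases, so the results describe the objective rather than a particular inner loop. One may view $x$ as a fixed representation at the mixing layer and $k$ as the capacity above that layer. Mixing directly below a linear head corresponds to $k=1$.

We write $r(\lambda)=\lambda^2+(1-\lambda)^2$ and $(s)_j=s(s+1)\cdots(s+j-1)$.

## 3. Adaptation under Task Augmentation

We use two measures of adaptation, both evaluated on clean queries.

**Linear tasks.** Task $i$ has $x\sim N(0,I_d)$ and $y=\langle w_i,x\rangle+\sigma\varepsilon$, with independent $\varepsilon\sim N(0,1)$ and fixed $\sigma>0$. Without augmentation, the optimal learner of every degree $k\ge1$ predicts $\langle\bar w_S,z\rangle$. Here $\bar w_S$ is the posterior mean over the memorized vectors $w_1,\dots,w_n$ (Raventós et al., 2023).

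**Definition 1 (Adaptation coefficient).** Draw $S$ from a new linear task $w_*$, and draw $z\sim N(0,I_d)$ independently. A learner has adaptation coefficient $c$ if, as $d\to\infty$,

$$\mathbb E_z\big(F(S,z)-\langle(1-c)\bar w_S+c\,w_*,z\rangle\big)^2\to0\quad\text{in probability}.$$

Thus $c=0$ is memorization and $c=1$ is full adaptation.

**Non-mutually-exclusive tasks.** Here the tasks have different input laws but share the conditional law of $y$ given $x$. We assume that this law has a positive density with respect to a fixed measure on the label space. The objective then constrains the learner on relabeled support sets too.

Given $X$, the support labels are independent of the rest of the episode. Hence

$$F_\infty(S,z)=\sum_{j=1}^K\omega_j(X,z)\,y_j+\mathbb E[(1-\lambda)y'\mid X,Z=z],$$

where $\omega_j(X,z)=\mathbb E[\lambda\mathbf 1_{J=j}\mid X,Z=z]\ge0$.

**Definition 2 (Label influence).** The label influence is $I(X,z)=\sum_j\omega_j(X,z)=\mathbb E[\lambda\mid X,Z=z]$.

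For labels in $[-1,1]$, rewriting all the support labels changes the prediction by at most $2I$. On mixed queries, $\mathbb EI(X,Z)=\alpha/(\alpha+\beta)$. MetaMix therefore does force the use of support labels during meta-training.

## 4. Theoretic Analysis

**Analysis of MetaMix with finite capacity.** Let $\mathcal V_{k,m}$ be the space of polynomial pairs $(a,b)$ of the form

$$a(\lambda)=\lambda R(r(\lambda))+\lambda^mV(\lambda),\qquad b(\lambda)=(1-\lambda)\big[R(r(\lambda))+\lambda^mU(\lambda)\big],$$

where $\deg R\le(k-1)/2$, $\deg V\le k-m$ and $\deg U\le k-m-1$. A negative degree bound means that the polynomial is zero. Define

$$(a_*,b_*)=\arg\min_{(a,b)\in\mathcal V_{k,m}}\int\big[(\lambda-a)^2+b^2\big]\,d\nu,\qquad c_{k,m}=b_*(0).\tag{1}$$

**Theorem 1.** *Fix integers $k,m\ge1$ and $\gamma\in(m-1,m)$. Let $K=d^{\gamma+o(1)}$ and $n\le d^{O(1)}$, and let $w_1,\dots,w_n,w_*$ have uniformly bounded norms. Then $F_k$ has adaptation coefficient $c_{k,m}$.*

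The polynomial $R$ represents a linear predictor whose slope varies with the norm of the query. The polynomials $V$ and $U$ represent look-up, which requires degree at least $m$ and vanishes on clean queries. The coefficient does not depend on the tasks or on the noise level.

**Corollary 1.**

1. *$c_{k,1}=0$. If $\alpha=\beta$ and $m>k$, then $c_{k,m}=1/2$.*
2. *For $k\ge3$,*
$$c_{k,2}=\left(1+\frac{(k+\alpha)(k+\alpha+1)(k+\beta-1)(k+\beta)}{\alpha(\alpha+1)^2(\alpha+2)}\right)^{-1}.$$
3. *For each fixed $m\ge2$,*
$$\lim_{k\to\infty}k^4c_{k,m}=(-1)^m\,\frac{(\alpha)_{m+1}}{(m-2)!}\,\big((m-1)(m+\alpha)-1\big).$$

Under symmetric mixing, a linear head learns half of the new task once $\gamma>1$. Extra capacity removes this gain at rate $k^{-4}$, although every task is linear. For every odd $m\ge3$ and all sufficiently large $k$, the learner moves away from the task shown in its support set. This holds for every choice of $\alpha$ and $\beta$.

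Removing the possibility of look-up removes the dependence on capacity.

**Proposition 1.** *For linear tasks, fix $\lambda\in(0,1)$ and replace $(x_J,y_J)$ by $K^{-1/2}\sum_jg_j(x_j,y_j)$, with a fresh $g\sim N(0,I_K)$. For every $1\le k\le\infty$, the optimal learner is $\langle\hat w,z\rangle$, where*

$$\hat w=\bar w_S+\big(X^\top X+K(1-\lambda)^2\lambda^{-2}I_d\big)^{-1}X^\top(\mathbf y-X\bar w_S)$$

*and $\mathbf y=(y_j)_{j\le K}$. For bounded task vectors and $K/d\to\infty$, its adaptation coefficient is $\lambda^2/r(\lambda)$.*

**Analysis of MetaMix with unrestricted capacity.** The next bound allows any shared labeling rule. The tasks may have unrelated means and covariances.

**Theorem 2.** *There is a constant $C=C(\alpha,\beta)$ with the following property. Consider $n$ non-mutually-exclusive tasks with log-concave input densities on $\mathbb R^d$, where $d\ge2$. Put*

$$\rho=\frac{C\log^2(nd)}{\sqrt d}.$$

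*If $K\le\rho^{-d}$ and $x_1,\dots,x_K,z$ are i.i.d. from any one of these densities, then $\mathbb EI(X,z)\le\rho$.*

For polynomially many tasks, this covers everything from one shot to $d^{(1/2-o(1))d}$ shots. The exponent cannot be improved.

**Theorem 3.** *If all inputs are $N(0,I_d)$, $\alpha=\beta$ and $K^{1/d}/\sqrt d\to\infty$, then $I(X,z)\to1/2$ in probability on clean queries.*

**Analysis of Channel Shuffle.** Consider a single training task with uniform $y\in\{\pm1\}$ and $x\sim N(y\mu,I_d)$. Assume that the coordinates of $\mu$ have equal nonzero magnitude.

Channel Shuffle keeps each coordinate with probability $\delta\in(1/2,1)$, and otherwise takes it from an independent sample of the other class. We use one mask per episode, shared by both classes and both sets. Let $F^{cf}$ be the unrestricted minimizer of squared loss on shuffled episodes. We test it on the *reversed task*, in which all labels are negated.

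**Theorem 4.** *Let*

$$K_*=\frac{d}{2|\mu|^2}\log\frac{\delta}{1-\delta}.$$

*For all $d,K\ge1$, the accuracy of $\operatorname{sign}F^{cf}$ on the reversed task is below, equal to, or above $1/2$ according as $K$ is below, equal to, or above $K_*$. If $|\mu|$ is fixed and $K/d\to\infty$, the accuracy tends to the Bayes accuracy.*

For $|\mu|\le1$, the input density is proportional to $e^{-|x|^2/2}\cosh\langle\mu,x\rangle$ and is log-concave. Theorem 2 therefore applies to MetaMix on this same task. Let $F$ and $F'$ be the predictions of $F_\infty$ before and after the support labels are negated. For $K\le\rho^{-d}$,

$$\tfrac12\mathbb E\big[(F-y')^2+(F'+y')^2\big]\ge1-\mathbb E|F-F'|\ge1-2\rho.$$

Averaged over the task and its reversal, MetaMix is asymptotically no better than predicting zero, even with $d^{(1/2-o(1))d}$ shots. Channel Shuffle follows the reversed labels after $O(d)$ shots.

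The proofs are in Appendices A–C.

## 5. Discussion with Related Works

The closest analyses of task augmentation are Yao et al. (2021) and its cross-task extension by Yao, Zhang and Finn (2022). Both use second-order expansions and Rademacher bounds for linear heads or representations. Our positive coefficient at $k=1$ is consistent with their conclusions. Theorems 1 and 2 determine what the exact MetaMix objective does beyond that case.

For ordinary Mixup, Chidambaram et al. (2022) computed the optimal classifier over a rich class. They showed that it fits the original data under a non-collinearity condition. We adopt their approach of studying the exact optimum. In our setting, mixed and clean queries have the same support, and the quantity of interest is the dependence on a separate labeled set.

Turnbull and Simon (2026) explain in-context generalization as a low-degree truncation of a memorizing predictor. They restrict the degree in the whole context, and generalization comes from the statistics of the training tasks. Here the memorizer belongs to every class considered, and Theorem 1 holds even with one training task. Reversed labels have been used to probe in-context learning by Wei et al. (2023).

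Several proof ideas come from earlier work. Ghorbani et al. (2021) showed for kernel regression that low polynomial degrees behave as in the population, while high degrees act on individual samples. The unknown mixing weight couples these two parts, which leads to problem (1) and its alternating signs. Theorem 2 follows the tests-and-prior-mass method of Ghosal et al. (2000). Theorem 3 uses the standard second-moment bound for kernel density estimates. Proposition 1 is a form of the connection between input noise and ridge regression (Bishop, 1995).

## 6. Examples

The table lists exact values of $c_{k,m}$ for $\alpha=\beta=2$, the setting that Yao et al. (2021) use for images.

| Degree | $0<\gamma<1$ | $1<\gamma<2$ | $2<\gamma<3$ | $3<\gamma<4$ |
|---|---|---|---|---|
| $k=1$ | $0$ | $1/2$ | $1/2$ | $1/2$ |
| $k=2$ | $0$ | $1/16$ | $1/2$ | $1/2$ |
| $k=3$ | $0$ | $3/28$ | $-9/22$ | $1/2$ |

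All but two entries follow from Corollary 1. For $k=m=2$, eliminating $V$ leaves an objective proportional to $(1-c)^2/300+c^2/20$, which is minimized at $c=1/16$. For $k=m=3$, the solution is

$$a_*=\frac{-9\lambda+60\lambda^2-24\lambda^3}{22},\qquad b_*=\frac{(1-\lambda)\big(-9+60\lambda(1-\lambda)\big)}{22}.$$

Indeed, $(\lambda-a_*,-b_*)$ is orthogonal to the spanning pairs $(\lambda^3,0)$, $(\lambda,1-\lambda)$ and $\lambda(1-\lambda)\cdot(\lambda,1-\lambda)$.

A cubic learner with $d^{2.5}$ shots therefore has, in the limit, $(31/22)^2\approx1.99$ times the excess test error of the unaugmented memorizer.

## 7. Conclusion

Using the support set on augmented queries does not imply adapting on clean ones. In the models studied here, MetaMix's adaptation at polynomial sample sizes comes from limited capacity above the mixing layer, and it can have the wrong sign. Channel Shuffle changes the distribution of tasks, and its effect survives unrestricted capacity. These results concern exact minimizers with a fixed representation. They do not cover training dynamics or the combination of the two augmentations.

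## Appendix A. Detailed Proofs for Finite Capacity

### A.1 Proof of Theorem 1

Given $S$, let $\|\cdot\|$ be the $L^2$ norm over $(\lambda,J,x')$. Let $\Pi$ be the orthogonal projection onto $\mathcal G=\{G(Z):\deg G\le k\}$.

The Gram matrix of $1,\lambda,\dots,\lambda^k$ under $\nu$ is positive definite. So there is a constant $C$, independent of $d$ and $S$, such that

$$\max_{i\le k}\|\Phi_i\|\le C\Big\|\sum_{i\le k}\lambda^i\Phi_i\Big\|\quad\text{for all functions }\Phi_i(J,x').\tag{2}$$

Under meta-training, the mean of $Y$ given $(S,\lambda,J,x')$ is $\langle\bar w_S,Z\rangle+\lambda(y_J-\langle\bar w_S,x_J\rangle)$. Let $\pi_l(S)$ be the posterior weights of the training tasks. When $S$ is drawn from $w_*$,

$$F_k(S,Z)=\langle\bar w_S,Z\rangle+\sum_l\pi_l(S)\,\Pi\big[\lambda\langle w_*-w_l,x_J\rangle\big]+\sigma\,\Pi[\lambda\varepsilon_J].\tag{3}$$

For $v\in\{w_*-w_l:l\le n\}$, put $\xi=\langle v,x_J\rangle$ and $\xi'=\langle v,x'\rangle$. Let $e_*$ be the $L^2(\nu)$ projection of $\lambda$ onto $\mathcal W=\operatorname{span}\{\lambda^i:m\le i\le k\}$. We will show that, in probability,

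$$\max_v\|\Pi[\lambda\xi]-a_*\xi-b_*\xi'\|\to0,\qquad\|\Pi[\lambda\varepsilon_J]-e_*\varepsilon_J\|\to0.\tag{4}$$

By (2), we may then set $\lambda=0$, where $Z=x'$ is a clean query. Since $a_*(0)=e_*(0)=0$ and $b_*(0)=c_{k,m}$, the theorem follows from (3).

To obtain uniformity in $v$, we use Gaussian hypercontractivity: a polynomial $P$ of degree $s$ in Gaussian variables satisfies $\|P\|_{L^p}\le(p-1)^{s/2}\|P\|_{L^2}$ for $p\ge2$. Consequently, a nonnegative polynomial of bounded degree with mean $d^{-\Omega(1)}$ has $p$-th moment $O_p(d^{-\Omega(p)})$. The maximum of polynomially many such variables therefore tends to zero in probability. The squared errors in Step 1 and in (6) are polynomials of this kind in $(x_j,\varepsilon_j)_{j\le K}$.

**Step 1: the proposed limits are within $o(1)$ of $\mathcal G$.** For $m\le i\le k$, define

$$\psi_i(z,x)=d^{-i}|z|^i\,\mathrm{He}_i\big(\langle z,x\rangle/|z|\big),$$

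where $\mathrm{He}_i$ is the monic Hermite polynomial. This is a polynomial of degree $i$ in $z$. For $u\in\{1,\langle v,x\rangle,\varepsilon\}$, with value $u_j$ at the $j$-th sample, put

$$L_i^u(z)=\sum_ju_j\psi_i(z,x_j).$$

In every $L^p$ over all the randomness, $\langle Z,x_J\rangle/d=\lambda+O(d^{-1/2})$ and $|Z|^2/d=r(\lambda)+O(d^{-1/2})$. Every nonleading term of $\psi_i$ contains a factor $|Z|^2/d^2$. Hence $\psi_i(Z,x_J)=\lambda^i+O(d^{-1/2})$.

Given $(Z,J)$, the terms with $j\ne J$ are independent. They have mean zero, except when $i=1$ and $u=\langle v,x\rangle$, where the mean is $\langle v,Z\rangle/d$. Their sum has conditional second moment at most

$$CK|Z|^{2i}d^{-2i}+\mathbf 1_{i=1}K^2d^{-2}\langle v,Z\rangle^2.$$

Since $i\ge m>\gamma$, this has expectation $d^{-\Omega(1)}$. The same holds after multiplication by $\langle v,Z\rangle^2$. With mean squared errors $d^{-\Omega(1)}$, we obtain

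$$\begin{aligned}
R(|Z|^2/d)\langle v,Z\rangle&\approx R(r)\big(\lambda\xi+(1-\lambda)\xi'\big),\\
L_i^u(Z)&\approx\lambda^iu_J&&(m\le i\le k),\\
\langle v,Z\rangle L_i^1(Z)-L_{i+1}^{\langle v,x\rangle}(Z)&\approx\lambda^i(1-\lambda)\xi'&&(m\le i<k).
\end{aligned}$$

The left sides lie in $\mathcal G$. Fixed linear combinations of them approximate $a_*\xi+b_*\xi'$ and $e_*\varepsilon_J$.

**Step 2: low-degree empirical moments match population moments.** Write $\hat{\mathbb E}$ for the average over the support set. We claim that, for the same three choices of $u$,

$$\sup\big\{|\hat{\mathbb E}[qu]-\mathbb E[qu]|:\ \deg q\le m-1,\ \hat{\mathbb E}q^2\le1\big\}\to0\tag{5}$$

in probability, uniformly over the $n$ choices of $v$.

Let $\phi(x)\in\mathbb R^D$ list an orthonormal Gaussian basis of these polynomials, so that $D=O(d^{m-1})$. We use Oliveira (2013, Theorem 3.1). It states that if $(\mathbb Eq^4)^{1/2}\le h\,\mathbb Eq^2$ on a $D$-dimensional linear space, then with probability at least $1-\delta_0$,

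$$\hat{\mathbb E}q^2\ge\Big(1-7h\sqrt{(D+2\log(2/\delta_0))/K}\Big)\mathbb Eq^2$$

throughout that space. Hypercontractivity allows $h=3^m$, and we take $\delta_0=1/d$. With probability tending to one, all $q$ in (5) then satisfy $\mathbb Eq^2\le2$.

Hypercontractivity also gives

$$\mathbb E\big|\hat{\mathbb E}[\phi u]-\mathbb E[\phi u]\big|^2\le CD/K=d^{-\Omega(1)}.\tag{6}$$

Cauchy–Schwarz now proves (5).

**Step 3: the residuals are almost orthogonal to $\mathcal G$.** Take any $G$ of degree at most $k$ with $\|G(Z)\|\le1$. It may depend on $S$. Since $Z=x'+\lambda(x_J-x')$, we can write

$$G(Z)=\sum_{i\le k}\lambda^i\Phi_i(x_J,x'),$$

where $\Phi_i$ has degree at most $i$ in its first argument. Define three polynomials in $\lambda$, each of degree at most $k$:

$$\hat a=\mathbb E_{J,x'}[G(Z)\xi],\qquad\hat b=\mathbb E_{J,x'}[G(Z)\xi'],\qquad\hat e=\mathbb E_{J,x'}[G(Z)\varepsilon_J].$$

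Keeping $G$ fixed, define $\bar a,\bar b,\bar e$ by replacing $(x_J,\varepsilon_J)$ with a fresh Gaussian pair. Then $\bar e=0$, and Gaussian integration by parts gives

$$(\bar a,\bar b)=(\lambda,1-\lambda)\,R_G(r(\lambda)),\qquad R_G(r)=\mathbb E_{z\sim N(0,rI_d)}\,\partial_vG(z).$$

Here $R_G$ is a polynomial of degree at most $(k-1)/2$. Thus $(\bar a,\bar b)\in\mathcal V_{k,m}$.

By (2), the polynomials $\mathbb E_{x'}\Phi_i(\cdot,x')$ and $\mathbb E_{x'}[\Phi_i(\cdot,x')\xi']$ have bounded empirical norms. Their degrees are at most $i$. By (5), the coefficients of order below $m$ in $\hat a-\bar a$, $\hat b-\bar b$ and $\hat e$ are therefore $o(1)$, uniformly in $G$ and $v$.

Both $\hat b$ and $\bar b$ vanish at $\lambda=1$. The quotient $(\hat b-\bar b)/(1-\lambda)$ has degree at most $k-1$. Its coefficients are partial sums of those of $\hat b-\bar b$, so those of order below $m$ are also $o(1)$.

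Coefficients of order at least $m$ can be absorbed into $V$, $U$ and $\mathcal W$. Hence $(\hat a,\hat b)$ is within $o(1)$ of $\mathcal V_{k,m}$, and $\hat e$ is within $o(1)$ of $\mathcal W$. The normal equations of (1) give

$$\big\langle(\lambda-a_*)\xi-b_*\xi',\,G(Z)\big\rangle=\int\big[(\lambda-a_*)\hat a-b_*\hat b\big]d\nu=o(1).$$

Likewise, $\langle(\lambda-e_*)\varepsilon_J,G(Z)\rangle=o(1)$. Both residuals thus have projections of norm $o(1)$. Together with Step 1, this proves (4). ∎

### A.2 Proof of Corollary 1

**Part 1.** If $m=1$, then $(\lambda,0)\in\mathcal V_{k,1}$, so $b_*=0$. If $m>k$, only $R$ is present. When $\alpha=\beta$, symmetry gives $\int\lambda^2R(r)\,d\nu=\frac12\int rR(r)\,d\nu$ for every $R$. Hence the constant $1/2$ solves the normal equations.

**Reduction for Parts 2 and 3.** Let $m\ge2$, $k\ge2m-1$ and $q=m-1$. Since $r'(0)\ne0$, the polynomial $R(r)$ can take any value modulo $\lambda^m$. Therefore

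$$\mathcal V_{k,m}=\{(\lambda A,(1-\lambda)B):\ \deg A,\deg B<k,\ A\equiv B\bmod\lambda^q\}.$$

Let $[P]\in\mathbb R^q$ list the first $q$ coefficients of $P$. Let $p_0,p_1,\dots$ be the orthonormal polynomials for the weight $\lambda^{s-1}(1-\lambda)^{t-1}$ on $[0,1]$, and put

$$M^{s,t}=\sum_{l<k}[p_l][p_l]^\top.$$

Among polynomials of degree below $k$ with $[P]=u$, the least squared norm is $u^\top(M^{s,t})^{-1}u$.

Problem (1) minimizes the sum of the squared norms of $1-A$ and $B$. Their weights have parameters $(\alpha+2,\beta)$ and $(\alpha,\beta+2)$, and the constraint is $[1-A]+[B]=[1]$. Solving this quadratic problem gives

$$c_{k,m}=\Big(M^{\alpha,\beta+2}\big(M^{\alpha+2,\beta}+M^{\alpha,\beta+2}\big)^{-1}\Big)_{00}.\tag{7}$$

We use the classical Jacobi formulas

$$p_l(\lambda)=p_l(0)\sum_i\frac{(-l)_i(l+s+t-1)_i}{i!\,(s)_i}\lambda^i,$$

$$p_l(0)^2=\frac{(2l+s+t-1)\Gamma(l+s)\Gamma(l+s+t-1)}{l!\,\Gamma(l+t)\Gamma(s)^2},$$

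where the case $l=0$, $s+t=1$ is read by continuity.

**Part 2.** The second formula telescopes to

$$M^{s,t}_{00}=\frac{\Gamma(k+s)\Gamma(k+s+t-1)}{\Gamma(s)\Gamma(s+1)\Gamma(k)\Gamma(k+t-1)}.$$

Substituting this into (7) with $q=1$ gives the claim.

**Part 3.** We have $p_l(0)^2\sim2l^{2s-1}/\Gamma(s)^2$. Summing over $l<k$ gives $M^{s,t}=k^{2s}\Delta(N_s+o(1))\Delta$, where

$$\Delta=\operatorname{diag}\Big(\frac{(-1)^ik^{2i}}{i!}\Big)_{i<q},\qquad(N_s)_{ij}=\frac1{\Gamma(s+i)\Gamma(s+j)(s+i+j)}.$$

The matrix $N_s$ is a rescaled Cauchy matrix and is invertible. By (7),

$$k^4c_{k,m}\to(N_\alpha N_{\alpha+2}^{-1})_{00}=\alpha(\alpha+1)\sum_{j<q}(\alpha+1+j)u_j,$$

where $u$ solves $\sum_ju_j/(\alpha+2+i+j)=\mathbf 1_{i=0}$ for $0\le i<q$. These equations force

$$\sum_{j<q}\frac{u_j}{x+\alpha+2+j}=L\,\frac{\prod_{i=1}^{q-1}(x-i)}{\prod_{j<q}(x+\alpha+2+j)},\qquad L=\frac{(-1)^{q-1}(\alpha+2)_q}{(q-1)!}.$$

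Comparing the $x^{-1}$ and $x^{-2}$ terms at infinity yields

$$\sum_ju_j=L,\qquad\sum_j(\alpha+2+j)u_j=Lq(q+\alpha+1).$$

The limit is therefore $\alpha(\alpha+1)L\,(q(q+\alpha+1)-1)$, which is the stated expression. ∎

### A.3 Proof of Proposition 1

Given $(S,g,x')$, the mean of $Y-\langle\bar w_S,Z\rangle$ is $\lambda K^{-1/2}g^\top(\mathbf y-X\bar w_S)$. Given $S$, this variable and $Z$ are centered and jointly Gaussian. Their cross-covariance is $\lambda^2X^\top(\mathbf y-X\bar w_S)/K$, and the covariance of $Z$ is $\lambda^2X^\top X/K+(1-\lambda)^2I_d$.

Gaussian conditioning gives the stated formula. The predictor is linear, so it is optimal for every $k$. If $K/d\to\infty$, then $X^\top X/K\to I_d$ in operator norm and $|X^\top\varepsilon|/K\to0$, both in probability. This gives the coefficient. ∎

## Appendix B. Detailed Proofs for Unrestricted Capacity

### B.1 Proof of Theorem 2

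We use four facts about a log-concave density $p$ on $\mathbb R^d$ with entropy $h$, where $x\sim p$. All their constants are universal.

- **(F1)** If $p$ is isotropic, then $\mathbb E(|x|^2-d)^2\le Cd$ (Klartag and Lehec, 2025b).
- **(F2)** If $p$ is isotropic, then $\sup p\le C^d$ (Klartag and Lehec, 2025a).
- **(F3)** If $\deg q\le2$ and $\Pr(|q(x)|\le M)\ge1/2$, then $\Pr(|q(x)|>sM)\le Ce^{-c\sqrt s}$ (Nazarov et al., 2002).
- **(F4)** $\Pr(|\log p(x)+h|\ge s\sqrt d)\le2e^{-cs}$ (Bobkov and Madiman, 2011).

Let $p_1,\dots,p_n$ be the input densities, and suppose that the test inputs come from $p_1$. Mixing commutes with affine maps, so we may assume that $p_1$ is isotropic. Let $Q^i_\lambda$ be the law of $(X,Z)$ given task $i$ and weight $\lambda$. The test law is $Q_0^1$.

For large constants $C_1,C_2$, set

$$\tau=C_1\log^2(nd),\qquad u=\tau\sqrt d,\qquad\eta=10u/d,\qquad\rho=C_2\eta.$$

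We may assume $\rho<1$, and hence $\eta\le1/2$ and $\tau\le\sqrt d$. Call a quantity *negligible* if it is $O((nd)^{-2\alpha-1})$. For large $C_1$, the tails in (F3) and (F4) at $s=\tau$ are negligible.

**Step 1: change of measure.** Log-concavity gives $p_1(Z)\ge p_1(x_J)^\lambda p_1(x')^{1-\lambda}$. Revealing $J$ can only increase relative entropy, so

$$\mathrm{KL}(Q^1_\lambda\,\|\,Q^1_0)\le\mathbb E\log\frac{(1-\lambda)^{-d}p_1(x')}{p_1(Z)}\le d\log\frac1{1-\lambda}+\lambda\,\mathbb E\log\frac{p_1(x')}{p_1(x_J)}.$$

The last expectation is zero. By Pinsker's inequality, $\mathrm{TV}(Q_\lambda^1,Q_0^1)\le d^{-1/2}$ for $\lambda\le d^{-2}$.

During meta-training, the event that the task is $1$ and $\lambda\le d^{-2}$ has probability at least $cd^{-2\alpha}/n$. Every $[0,1]$-valued function $\Psi(X,Z)$ therefore satisfies

$$\mathbb E_{Q_0^1}\Psi\le d^{-1/2}+Cnd^{2\alpha}\,\mathbb E_{\rm train}\Psi.\tag{8}$$

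**Step 2: tests.** For each $i$, we construct an event $E_i$ for which both $Q_0^1(E_i^c)$ and $\sup_{\lambda>\eta}Q^i_\lambda(E_i)$ are negligible.

*Case 1: $\mathrm{TV}(p_1,p_i)\le0.1$.* Take

$$E_i=\Big\{|z|^2\ge d-u\ \text{ and }\ \min_j|z-x_j|>2\eta\sqrt d\Big\}.$$

Under $Q_0^1$, the first condition fails with negligible probability by (F1) and (F3). By (F2) and the volume of a ball, the second fails with probability at most $K(C\eta)^d$. For large $C_2$, this is at most $e^{-d}$, which is negligible.

For independent $x,x'\sim p_1$, each of $|x|^2-d$ and $\langle x,x'\rangle$ is at most $C\sqrt d$ in absolute value with probability at least $0.9$. Under $p_i$, these probabilities remain at least $0.7$. Apply (F3) to $p_i\otimes p_i$. Outside a negligible event,

$$\big||x_J|^2-d\big|\le u,\qquad\big||x'|^2-d\big|\le u,\qquad|\langle x_J,x'\rangle|\le u.$$

If $\eta<\lambda\le1-\eta$, then $r(\lambda)\le1-\eta$, so $|Z|^2\le d-9u$. If $\lambda>1-\eta$, then $|Z-x_J|\le\eta\sqrt{2d+4u}\le2\eta\sqrt d$. In both cases $E_i$ fails.

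*Case 2: $\mathrm{TV}(p_1,p_i)>0.1$ and $K\ge\tau$.* Choose a set $A$ with $p_1(A)-p_i(A)>0.1$. Let $E_i$ be the event that the fraction of support inputs in $A$ is at least $p_1(A)-0.05$. Hoeffding's inequality bounds both errors by $e^{-K/200}$, which is negligible.

*Case 3: $\mathrm{TV}(p_1,p_i)>0.1$ and $K<\tau$.* Let $h_l$ be the entropy of $p_l$, and put $\Omega_l=\{p_l\ge e^{-h_l-u}\}$. This set is convex and has volume at most $e^{h_l+u}$. By (F4), $p_l(\Omega_l^c)$ is negligible, and every measurable set $N$ satisfies

$$p_l(N)\le e^{-h_l+u}\operatorname{vol}(N)+\text{negligible}.\tag{9}$$

If $h_i>h_1+3u$, take $E_i=\{x_1\in\Omega_1\}$. By (9), $p_i(\Omega_1)$ is negligible, as required.

Otherwise, take $E_i=\{z\notin N\}$, where $N=\bigcup_j(\eta x_j+(1-\eta)\Omega_i)$. If $\lambda>\eta$ and $x_J,x'\in\Omega_i$, convexity gives $Z\in N$. Hence $Q^i_\lambda(E_i)$ is negligible. Moreover,

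$$\operatorname{vol}(N)\le Ke^{-10u}e^{h_1+4u}.$$

By (9), $Q_0^1(E_i^c)$ is at most $Ke^{-5u}$ plus a negligible term. This is negligible because $K<\tau\le u$.

**Step 3: conclusion.** Let $E=\bigcap_iE_i$ and $\Psi=\mathbf 1_E\Pr_{\rm train}(\lambda>\eta\mid X,Z)$. Then $\mathbb E_{\rm train}\Psi=\Pr_{\rm train}(E,\lambda>\eta)$ is negligible, and $Q_0^1(E^c)=O(1/d)$.

Since $I\le\eta+\mathbf 1_{E^c}+\Psi$, inequality (8) gives

$$\mathbb E_{Q_0^1}I\le\eta+O(d^{-1/2})\le\rho$$

for large $C_2$. ∎

### B.2 Proof of Theorem 3

Let $\varphi_s$ be the density of $N(0,sI_d)$, and write $t=1-\lambda$. Then $I=\hat q_1/\hat q_0$, where

$$\hat q_l(z)=\int\lambda^l\,\frac1K\sum_j\varphi_{t^2}(z-\lambda x_j)\,d\nu,\qquad l=0,1.$$

The means are $q_l=\int\lambda^l\varphi_{r(\lambda)}\,d\nu$. Symmetry of $\nu$ gives $q_1=q_0/2$.

For fixed $\lambda$, the expected $L^1(dz)$ distance between the empirical average and its mean is at most $2$. By the second-moment bound, it is also at most

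$$K^{-1/2}(4\pi t^2)^{-d/4}\int\sqrt{\varphi_{\lambda^2+t^2/2}}\,dz\le K^{-1/2}(2/t^2)^{d/4}.$$

For $t\ge t_0:=2K^{-1/d}$, this is at most $2^{-d/4}$. Consequently,

$$\mathbb E\int|\hat q_l-q_l|\,dz\le2^{-d/4}+O(t_0^\alpha)=o(d^{-\alpha/2}).\tag{10}$$

Fix $M$, and let $B_M=\{|z|^2\le d+M\sqrt d\}$. For $\lambda\le d^{-1/2}$, we have $\theta:=1/r-1=O(d^{-1/2})$. On $B_M$,

$$\log\frac{\varphi_r}{\varphi_1}=\frac d2\log(1+\theta)-\frac{\theta|z|^2}2\ge-\frac{d\theta^2}4-\frac{M\theta\sqrt d}2\ge-C_M.$$

Hence $q_0\ge c_Md^{-\alpha/2}\varphi_1$ on $B_M$. For a clean query $z\sim\varphi_1$, (10) now gives

$$\mathbb E\big[\mathbf 1_{B_M}(z)\,|\hat q_l-q_l|/q_0\big]\to0.$$

Finally, $\Pr(z\notin B_M)\le2/M^2$. Letting $M$ grow proves that $I\to1/2$ in probability. ∎

## Appendix C. Detailed Proof for Channel Shuffle

**Proof of Theorem 4.** Put $\kappa=\mu_t^2=|\mu|^2/d$. In a shuffled episode, coordinate $t$ has mean $ys_t\mu_t$, where the $s_t$ are independent signs with $\Pr(s_t=1)=\delta$. Given $S$, these signs remain independent, with means $\tanh\theta_t$, where

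$$\theta_t=K_*\kappa+\mu_t\sum_jy_jx_{jt}.$$

As a function of $y$, the query likelihood is proportional to $\prod_t(1+y\tanh\theta_t\tanh(\mu_tz_t))$. Write $\zeta_t=y'\mu_tz_t$. Apart from ties, which have probability zero, the prediction is correct exactly when

$$W=\sum_t\operatorname{artanh}(\tanh\theta_t\tanh\zeta_t)>0.$$

On the reversed task, all the variables $\theta_t$ and $\zeta_t$ are independent, with

$$\theta_t\sim N((K_*-K)\kappa,K\kappa),\qquad\zeta_t\sim N(-\kappa,\kappa).$$

Condition on their absolute values. Each sign is then biased toward the sign of its Gaussian mean. So $W$ is a positively weighted sum of independent signs, and each of these has a mean with the sign of $K-K_*$.

For unbiased signs, $\Pr(W>0)=1/2$. This probability strictly increases when all the biases increase. This proves the threshold.

Now fix $|\mu|$ and let $K/d\to\infty$. Then $\theta_t\to-\infty$ in probability. Put

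$$D_t=\operatorname{artanh}(\tanh\theta_t\tanh\zeta_t)+\zeta_t.$$

Differentiating with respect to $\tanh\theta_t$ gives $|D_t|\le\frac12(1+\tanh\theta_t)|\sinh2\zeta_t|$. Hence $\mathbb ED_t^2=o(\kappa)$.

Also, $D_t$ is odd in $\zeta_t$, and $\mathbb E[\operatorname{sign}\zeta_t\mid|\zeta_t|]=-\tanh|\zeta_t|$. The same bound therefore gives $|\mathbb ED_t|=o(\kappa)$.

Since $d\kappa$ is fixed, $\sum_tD_t\to0$ in probability. Thus $W=-\sum_t\zeta_t+o_P(1)$ converges in law to $N(|\mu|^2,|\mu|^2)$. The accuracy tends to $\Pr(N(0,1)\le|\mu|)$, which is the Bayes accuracy. ∎
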